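# Calendar Algorithms for Multistage Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multistage robust covering problem, the set of demands that may need service shrinks from day to day while prices rise. Gupta, Nagarajan and Vazirani treated the case in which only the size of this set is bounded on each day. They gave logarithmic approximations that act on two days, and conjectured constant factors for three network problems. They also showed that two-day strategies fail once different groups of demands have different bounds.

We allow an arbitrary matroid on each day. For Steiner tree, Steiner forest and minimum cut we obtain a constant-factor approximation, for any number of days, whenever the matroids are nested or prices grow at least at a fixed rate. For set cover the factor is $O(\log m+\log n)$. Our strategies follow a *calendar*: after an initial purchase, each demand is examined once, on a random date drawn in advance. The guarantee holds in expectation for every scenario sequence. For laminar budgets the dates can be chosen deterministically, and a special case proves the conjecture. For general matroids, no efficient deterministic strategy achieves a constant factor unless P = NP.

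## 1 Introduction

A planner must eventually serve an unknown set of demands. Each day rules out some candidates, and each day prices go up. When should she buy? Gupta, Nagarajan and Vazirani [GNV13] studied the *$k$-robust* version of this question, where at most $k_j$ candidates remain on day $j$. They found good *thrifty* strategies, which act on day 0 and on one other day.

Information rarely arrives so evenly. A utility may learn in March which northern sites could need service, and only in September which southern ones could. Bounds on subsets of the demands describe such a situation. With these bounds, a strategy that skips even one day can lose a polynomial factor [GNV13, Appendix B.2]. We ask what replaces thriftiness in this setting, and whether the number of days must appear in the approximation ratio.

A *covering problem* has resources $E$ with costs $c\ge0$ and a set $U$ of $n$ demands. Each demand is *satisfied* by a nonempty upward-closed family of subsets of $E$. We consider the four problems of [GNV13]:

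- *Set cover:* a demand is an element, to be covered by one of $m$ sets.
- *Minimum cut:* a demand is a vertex of an undirected graph, to be separated from a root.
- *Steiner tree:* a demand is a vertex, to be connected to a root.
- *Steiner forest:* a demand is a pair of vertices, to be connected to each other.

In the multistage problem we are also given inflation factors $1=\lambda_0\le\lambda_1\le\dots\le\lambda_T$ and independence oracles for matroids $M_1,\dots,M_T$ on $U$. A *scenario sequence* is a chain
$$U=A_0\supseteq A_1\supseteq\dots\supseteq A_T,\qquad A_j\text{ independent in }M_j .$$
On day $j$ a strategy sees the *live* set $A_j$ and may buy resources at $\lambda_j$ times their cost. By the end, its purchases must satisfy every demand in $A_T$.

The cost of a randomized strategy is its largest expected payment over all scenario sequences. Thus the sequence does not depend on the strategy's coins. Let $\mathsf{Opt}$ be the least cost of any strategy, however adaptive or inefficient. Let $\mathsf{Opt}_{\det}\ge\mathsf{Opt}$ be the least cost of a deterministic one.

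**Our Results.** We use *calendar strategies*, which have the following form.

> Fix a set $F$ of resources. For each demand $e$, fix a *patch* $F_e$ such that $F\cup F_e$ satisfies $e$, and a *date* $t(e)$.
>
> On day 0, buy $F$.
>
> On day $t(e)$, buy $F_e$ if $e$ is still live.

Define the *width* $p$ of an instance as the largest number of days $j\ge1$ whose inflation factors lie in one interval $[2^i,2^{i+1})$. If prices rise by a factor of at least $1+\varepsilon$ each day, then $p\le\lceil1/\varepsilon\rceil$. Call the matroids *nested* if independence in $M_{j+1}$ implies independence in $M_j$. For nested matroids we may take $p=1$ whatever the prices are (Appendix A).

**Theorem 1.1.** *For arbitrary matroids and arbitrary $T$, one can compute in polynomial time a calendar strategy of cost*

- *$O(p^{10})\cdot\mathsf{Opt}$ for Steiner tree, Steiner forest and minimum cut;*
- *$O(p^{10}(\log m+\log n))\cdot\mathsf{Opt}$ for set cover.*

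*Only the dates are random, and they are independent.*

An instance has *laminar budgets* if there is one laminar family $\mathcal L$ such that every $M_j$ is given by bounds $|A\cap X|\le k_j(X)$ for $X\in\mathcal L$. This includes the $k$-robust model and the bad example of [GNV13].

**Theorem 1.2.** *The dates can be chosen deterministically with the following guarantees.*

*(a) For laminar budgets, the ratio is $O(1)$ for the three network problems and $O(\log m+\log n)$ for set cover. In the $k$-robust case the strategy is thrifty.*

*(b) For arbitrary matroids, the ratios of Theorem 1.1 grow by a factor $O(\min\{T,\ p\log 2n,\ p\log2\lambda_T\})$.*

The last sentence of (a) proves the conjecture of [GNV13], where the ratio obtained was $O(\min\{T,\log n,\log\lambda_T\})$. Part (b) extends that earlier ratio to all matroids when $p$ is bounded. Both the randomness and the polynomial dependence on $p$ in Theorem 1.1 are necessary.

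**Theorem 1.3.** *The following hold for Steiner tree and minimum cut, already on stars with partition matroids.*

*(a) There are instances with $p=1$ and $\mathsf{Opt}_{\det}=\Omega(\sqrt{T/\log T})\cdot\mathsf{Opt}$.*

*(b) Unless P = NP, no polynomial-time deterministic strategy has cost $o(\log T)\cdot\mathsf{Opt}_{\det}$, even for $p=1$.*

*(c) Unless NP $\subseteq$ BPP, no polynomial-time strategy has cost $O(p^{1/2-\varepsilon})\cdot\mathsf{Opt}$ for a fixed $\varepsilon>0$.*

Our constants are large, and we do not determine the right exponent of $p$. We also leave open whether a deterministic constant factor is possible for all nested matroids.

The main work is a lower bound on $\mathsf{Opt}$. A natural adversary thins the live set at the rate at which prices rise, so that waiting gains nothing. Independent thinning, however, can violate each day's matroid on a constant fraction of the demands. Discarding them causes a loss that compounds over the days. We construct a thinning process with no such loss. Every demand survives with exactly the prescribed probability, the current matroids are always respected, and all future matroids remain under control. This reduces the whole game to a single polytope.

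**Related Work.** Approximation algorithms for two-stage robust covering began with Dhamdhere et al. [DGRS05]. Feige et al. [FJMM07] introduced cardinality bounds, and Gupta, Nagarajan and Ravi [GNR10a] gave threshold algorithms for them. The same authors handled two stages with matroid uncertainty [GNR10b], losing the competitive ratio of an online algorithm. That ratio is logarithmic for Steiner tree. For more stages, we know of no guarantees for these four problems beyond [GNV13]. Multistage policies with continuous decisions are studied in [TWS22], and randomized robust solutions in [KS18].

Our thinning process uses two earlier ideas. The first is the iterative refinement of Linhares, Olver, Swamy and Zenklusen [LOSZ18], which we combine with the counting argument of Beck and Fiala [BF81]. The second is the passage from refined matroids to a conflict graph of bounded degree, due to Arndt et al. [AMP+26]. The new step resolves these conflicts with exact marginals while controlling arbitrarily many other matroids, so that it can be repeated indefinitely. Other borrowed ideas are credited where they appear.

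**Notation.** We write $z(X)=\sum_{e\in X}z_e$, and $r_M$ for the rank function of $M$. A vector $z\ge0$ is *$\sigma$-sparse* in $M$ if $z(X)\le\sigma r_M(X)$ for all $X$. A set is $\sigma$-sparse if its indicator vector is. For integer $\sigma$, these sets are the independent sets of the $\sigma$-fold union of $M$. Standard matroid facts can be found in [Sch03]. A loop of any $M_j$ never needs service, so we delete all loops.

Let $f(S)$ be the least cost of satisfying all demands in $S$. Let $f^*(S)$ be the least value of $c\cdot x$ over vectors $x$ that, for each $e\in S$, dominate a convex combination of indicator vectors of sets satisfying $e$.

## 2 Plans, Dates, and a Lower Bound

Define
$$Q:=\{q\in[0,1]^U:\ q\text{ is }\lambda_j\text{-sparse in }M_j\text{ for all }j\ge1\},\qquad \|a\|:=\max_{q\in Q}q\cdot a\quad(a\ge0).$$
One can optimize over $Q$ in polynomial time. Note that $\max_ea_e\le\|a\|\le a(U)$.

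A *plan* is a set $F$ together with patches $F_e$. Its *value* is $c(F)+\|\pi\|$, where $\pi_e:=c(F_e)$. It suffices to find a plan of small value.

**Lemma 2.1.** *Given a plan, one can compute independent random dates for which the calendar strategy costs at most the value of the plan.*

**Proof.** Let $M_0$ be the free matroid, and let $\mathrm{val}_j(w)$ be the largest $w$-weight of an independent set of $M_j$. The set $Q$ is the intersection of the matroid polytopes of $M_0,\dots,M_T$, scaled by $\lambda_0,\dots,\lambda_T$. Hence LP duality gives
$$\|\pi\|=\min\Big\{\sum_{j=0}^T\lambda_j\,\mathrm{val}_j(\pi^j):\ \pi^j\ge0,\ \sum_j\pi^j=\pi\Big\}.\tag{1}$$
The ellipsoid method finds a minimizer, with the greedy algorithm as separation oracle. Set $t(e)=j$ with probability $\pi^j_e/\pi_e$, and set $t(e)=0$ if $\pi_e=0$. On any sequence, the expected payment for patches is at most $\sum_j\lambda_j\pi^j(A_j)\le\|\pi\|$. ∎

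**Remark.** The guarantee can be made to hold with high probability. By (1), $\mathbb E[\lambda_{t(e)}\pi_e]\le\|\pi\|$. Condition each date on $\lambda_{t(e)}\pi_e\le2\|\pi\|$, which at most doubles every probability. By the Chernoff bound, on any fixed sequence the patches then cost more than $2(2+s)\|\pi\|$ with probability at most $\exp(-s)$.

To compare plans with $\mathsf{Opt}$, we use cost shares. A *share function* assigns a number $\xi(S,e)\ge0$ to each $e\in S\subseteq U$, such that $\xi(S,e)$ does not increase when $S$ grows, and
$$\xi(S):=\sum_{e\in S}\xi(S,e)\le f^*(S).$$
Let $h$ be the least positive integer with $h\ge p\,(2+\log_2(768h^7))$, so that $h=O(p\log2p)$. Put
$$L:=768h^7,\qquad K:=16h^2 .$$
Then $KL=O(p^{10})$. The main theorem of this section holds for every covering problem.

**Theorem 2.2.** *Let $\xi$ be a share function and let $q\in Q$. Let $R$ contain each demand $e$ independently with probability $q_e/K$, and put $w_e:=\mathbb E\,\xi(R+e,e)$. Then*
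$$\frac{q\cdot w}{K}=\mathbb E\,\xi(R)\le2L\cdot\mathsf{Opt}.$$

The rest of the section proves this theorem. Give day $j\ge1$, and its matroid, the *level* $i\ge1$ for which $L^{i-1}\le\lambda_j<L^i$. Day 0 has level 0. By the choice of $h$, each level has at most $h$ matroids. Define
$$\kappa_s:=48h^5\,(L^{s-1}+2^{s-1})\qquad(s\ge1).$$
A set is *ready at level $i$* if, for every $s\ge1$, it is $\kappa_s$-sparse in all matroids of level $i+s$.

**Lemma 2.3 (Lossless thinning).** *Let $B$ be ready at level $i$. There is a random subset $B'\subseteq B$ that contains each element of $B$ with probability exactly $1/L$, and that in every outcome is*

- *independent in all matroids of level $i+1$, and*
- *ready at level $i+1$.*

We first deduce the theorem from this lemma.

### 2.1 Proof of Theorem 2.2

The averaging in the next proof resembles the analysis of boosted sampling [GPRS05].

**Lemma 2.4.** *If $S$ is ready at level 0, then $f^*(S)\le L\cdot\mathsf{Opt}$.*

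**Proof.** Let $I$ be the level of day $T$. Apply Lemma 2.3 repeatedly to obtain a random chain $S=B_0\supseteq B_1\supseteq\dots\supseteq B_I$. Reveal $B_i$ on every day of level $i\ge1$. This is a valid scenario sequence. Run an optimal strategy on it with independent coins, and let $G_i$ be the resources bought on days of level $i$. Put
$$x:=\sum_{i=0}^I L^i\,\mathbb E[\mathbf 1_{G_i}].$$
Prices at level $i$ are inflated by at least $L^{i-1}$, so $c\cdot x\le L\cdot\mathsf{Opt}$.

Fix $e\in S$. The coins and $B_0,\dots,B_i$ determine $G_i$. Given these, the event $e\in B_I$ has probability $L^{i-I}\mathbf 1[e\in B_i]$. Its unconditional probability is $L^{-I}$. Therefore
$$\mathbb E[\mathbf 1_{G_i}\mid e\in B_I]=L^i\,\mathbb E\big[\mathbf 1_{G_i}\mathbf 1[e\in B_i]\big]\le L^i\,\mathbb E[\mathbf 1_{G_i}].$$
When $e\in B_I$, the set $\bigcup_iG_i$ satisfies $e$. Summing over $i$ shows that $x$ dominates a convex combination of sets satisfying $e$. ∎

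Next we show that most of the sample $R$ is ready. Related bounds for matroid unions appear in [CSZ24, AGP+24]. We give a short proof of the form we need.

**Lemma 2.5.** *Let $x\in[0,1]^U$ be $\sigma$-sparse in $M$, and let $\kappa>\sigma$ be an integer. Let $r_\kappa$ be the rank function of the $\kappa$-fold union of $M$. If $R$ contains each $e$ independently with probability $x_e$, then*
$$\mathbb E\big[|R|-r_\kappa(R)\big]\le\frac{x(U)}{\kappa-\sigma}.$$

**Proof.** Write $r=r_M$, and define
$$D_t(z):=\max_X\big(z(X)-t\,r(X)\big),\qquad\Psi(z):=\int_\sigma^\kappa D_t(z)\,dt.$$
Then $\Psi(x)=0$. By the matroid union formula, $|R|-r_\kappa(R)=D_\kappa(\mathbf 1_R)\le\Psi(\mathbf 1_R)/(\kappa-\sigma)$. So it suffices to show that rounding one coordinate $x_e$, with the others fixed, raises $\Psi$ by at most $x_e$ in expectation.

Let $z$ be the current vector. Let $\alpha(t)$ and $\beta(t)$ be the maxima over $X\subseteq U-e$ of $z(X)-t\,r(X)$ and $z(X)-t\,r(X+e)$, respectively. The function $g:=\alpha-\beta$ is nonnegative, continuous and piecewise linear, and
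$$D_t(z)=\alpha(t)+(z_e-g(t))^+ .$$
The expected increase of $D_t$ is zero unless $0<g(t)<1$, and it is always at most $x_e$.

Consider a point $t$ with $g(t)>0$ at which $\alpha$ and $\beta$ are differentiable. Let $X$ and $Y$ attain the two maxima. By submodularity, $X\cap Y$ and $X\cup Y$ attain them too, so assume $X\subseteq Y$. Then $g'(t)=r(Y+e)-r(X)$ is a nonnegative integer. If it were zero, then $r(X+e)=r(X)$ and hence $g(t)=0$. So $g$ has slope at least 1 wherever it is positive, and $\{t:0<g(t)<1\}$ has measure at most 1. ∎

**Proof of Theorem 2.2.** Put $x:=q/K$. Since $\xi(R+e,e)$ depends only on $R-e$, we have $\mathbb E\,\xi(R)=x\cdot w$.

We resolve contention greedily, as in [CVZ14]. Order $U$ by nonincreasing $w_e$. A matroid of level $s$ *blocks* $e$ if, in its $\kappa_s$-fold union, the elements of $R$ preceding $e$ span $e$. The set $R'$ of unblocked elements of $R$ is ready at level 0.

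In a matroid of level $s$, the vector $x$ is $(L^s/K)$-sparse, and $\kappa_s-L^s/K=24h^52^s$. For a prefix $W$ of the order, this matroid blocks exactly $|R\cap W|-r_{\kappa_s}(R\cap W)$ elements of $R\cap W$. Lemma 2.5, applied to $x$ restricted to $W$, gives
$$\sum_{e\in W}x_e\Pr[e\text{ blocked}]\le x(W)\sum_{s\ge1}\frac h{24h^52^s}\le\frac{x(W)}2 .$$
Since $w$ is a nonnegative combination of indicators of prefixes, $\sum_ex_ew_e\Pr[e\text{ blocked}]\le x\cdot w/2$.

Both $\xi(R+e,e)$ and the indicator that $e$ is unblocked are nonincreasing functions of $R-e$. By Harris's inequality they are nonnegatively correlated, so
$$\mathbb E\sum_{e\in R'}\xi(R,e)\ \ge\ \sum_ex_ew_e\Pr[e\text{ unblocked}]\ \ge\ \frac{x\cdot w}2 .$$
Finally, $\sum_{e\in R'}\xi(R,e)\le\xi(R')\le f^*(R')\le L\cdot\mathsf{Opt}$ by Lemma 2.4. ∎

### 2.2 Proof of Lemma 2.3

A *decomposition* of a matroid $M$ is obtained from $\{M\}$ by repeatedly replacing a piece $N$ with a restriction $N|X$ and the contraction $N/X$. The ground sets of the pieces partition $U$, and we also write $N$ for the ground set of $N$. Submodularity gives
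$$\sum_Nr_N(X\cap N)\le r_M(X)\qquad\text{for all }X.\tag{2}$$
In particular, a union of independent sets of the pieces is independent in $M$.

**Lemma 2.6.** *Let $z(y)=z^0+\sum_{v\in V}y_vu_v$ map $[0,1]^V$ into $\mathbb R^U_{\ge0}$, where each $u_v$ has $\ell_1$-norm at most $D$. Consider finitely many matroids $M$ on $U$, with tolerances $\delta_M>0$ satisfying $\sum_M1/\delta_M\le1$. Suppose that $z(y)$ is $\sigma_M$-sparse in each $M$. Then there is a random $Y\in\{0,1\}^V$ with $\mathbb EY=y$ such that, in every outcome and for every $M$:*

*(a) $M$ has a decomposition in which, for each piece $N$, the vector $z(Y)$ vanishes on the loops of $N$ and satisfies $z(Y)(X)\le\sigma_Mr_N(X)+D\delta_M$ for all $X\subseteq N$;*

*(b) $z(Y)$ is $(\sigma_M+D\delta_M)$-sparse in $M$.*

**Proof.** We maintain a point $y$ and a decomposition of each $M$ into *active* and *retired* pieces. Initially $M$ is a single active piece. The invariant is that $z(y)$ is $\sigma_M$-sparse in every active piece of $M$.

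The *weight* of a piece $N$ is the sum, over fractional variables $y_v$, of the $\ell_1$-norm of $u_v$ restricted to $N$. Repeat the first applicable step.

1. Retire an active piece of some $M$ whose weight is at most $D\delta_M$.
2. If an active piece $N$ of some $M$ has a nonempty proper subset $X$ with $z(y)(X)=\sigma_Mr_N(X)$, replace it with $N|X$ and $N/X$. Since $X$ is tight, the invariant is preserved.
3. If there are $\nu>0$ fractional variables, move $y$ as follows.

The pieces of $M$ have total weight at most $D\nu$, so fewer than $\nu/\delta_M$ of them are active. In all, fewer than $\nu$ pieces are active. Hence some nonzero direction, supported on the fractional variables, preserves $z(y)(N)$ for every active piece $N$.

Move along this direction or its opposite until a variable becomes integral or a nonempty proper subset of an active piece becomes tight. Both step lengths are positive, because step 2 did not apply. Choose between them with the probabilities that preserve $\mathbb Ey$.

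Each move fixes a variable or is followed by step 1 or 2, and those steps occur a bounded number of times. So the process ends at an integral $Y$ with the right mean, and all pieces are then retired.

When a piece $N$ retires, $z(y)$ is $\sigma_M$-sparse in it. Afterwards $z(y)$ changes on $N$ by at most $D\delta_M$ in $\ell_1$-norm. This gives the inequality in (a). At a loop of $N$, the coordinate of $z(y)$ is zero at retirement. A nonnegative affine function that vanishes at $y$ vanishes on the smallest face of the cube containing $y$, and the process never leaves that face. This proves (a).

Ranks are integers, so (a) gives $z(Y)(X)\le(\sigma_M+D\delta_M)\,r_N(X)$ for all $X\subseteq N$. Now (b) follows from (2). ∎

**Proof of Lemma 2.3.** Give each matroid of level $i+s$ the tolerance $\delta_s:=2^sh$. The reciprocals of all these tolerances sum to at most 1. Put $\Delta:=2h^2$, and note that $L=4\Delta\kappa_1$.

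*Reducing to a graph.* Apply Lemma 2.6 with $z(y)=y$, $D=1$ and starting point $\mathbf 1_B/\kappa_1$. We obtain $C\subseteq B$ containing each element with probability $1/\kappa_1$. In the matroids of level $i+s$, the set $C$ is $(\kappa_s/\kappa_1+\delta_s)$-sparse.

Consider a piece $N$ of a matroid of level $i+1$, for which $\sigma_M=1$. By part (a), $C\cap N$ has no loops, and at most $2h$ of its elements lie outside a chosen basis of $C\cap N$. Join these extra elements into a clique. Also join each of them to one basis element in its fundamental circuit. The resulting graph has degree at most $2h$.

A stable set of this graph contains at most one extra element, and if it contains one, it omits another element of that element's fundamental circuit. Hence it is independent in $N$.

Let $\Gamma$ be the union of these graphs over all pieces of all matroids of level $i+1$. It is a graph on $C$ of degree at most $\Delta$. By (2), its stable sets are independent in all those matroids.

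*Sampling a stable set.* Color $\Gamma$ with $\Delta^2+1$ colors so that vertices of the same color have disjoint closed neighborhoods. Start with $z=\mathbf 1_C/(4\Delta)$, and process the color classes in turn. For the current class $V$ and the current vector $z$, define an affine map on $[0,1]^V$ by
$$z(y)_v:=y_v\quad(v\in V),\qquad z(y)_u:=z_u\,\frac{1-y_v}{1-z_v}\quad(u\text{ an unprocessed neighbor of }v\in V).$$
All other coordinates are unchanged. At the point $y_v=z_v$ the map equals $z$. Round this point by Lemma 2.6, using the matroids of levels $i+2$ and higher, and replace $z$ with $z(Y)$.

By induction, an unprocessed vertex with $t\le\Delta$ processed neighbors has value at most
$$\frac1{4\Delta}\Big(1-\frac1{2\Delta}\Big)^{-t}\le\frac1{2\Delta}.$$
The same bound, with $t+1$ in place of $t$, applies to each ratio $z_u/(1-z_v)$ above. So the maps are well defined and nonnegative, and we may take $D=2$.

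The final vector is the indicator of a set $B'$. A vertex set to 1 zeroes its unprocessed neighbors, and they stay zero, so $B'$ is stable. Every round preserves expectations, so each element of $B$ lies in $B'$ with probability $1/(4\Delta\kappa_1)=1/L$.

It remains to check readiness. In a matroid of level $i+s$ with $s\ge2$, the starting vector $z$ is $(\kappa_s/L+\delta_s)$-sparse, and each round adds $2\delta_s$. Thus $B'$ is sparse with parameter
$$\frac{\kappa_s}L+(2\Delta^2+3)\delta_s\ \le\ \big(48h^5L^{s-2}+h^52^s\big)+11h^52^s\ =\ \kappa_{s-1}.$$
So $B'$ is ready at level $i+1$. ∎

## 3 Multistage Robust Set Cover

**Theorem 3.1.** *For set cover, a plan of value $O(KL(\log m+\log n))\cdot\mathsf{Opt}$ can be found in polynomial time.*

Let $\mu_e$ be the cost of a cheapest set containing $e$, and let $\gamma:=\ln(4m)$. Use the ellipsoid method to solve
$$\mathsf{LP}:=\min\Big\{c\cdot x+\tfrac1\gamma\big\|(\mu_ez_e)_{e\in U}\big\|:\ x,z\ge0,\ \ z_e+\sum_{C\ni e}x_C\ge1\ \text{ for all }e\Big\}.$$
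The plan is as follows.

> Let $F$ be the greedy cover of the elements with $z_e<1/2$.
>
> The patch of any other element is a cheapest set containing it.

The vector $2x$ fractionally covers the first group, so $c(F)\le2(1+\ln n)\,\mathsf{LP}$. Also $\pi_e\le2\mu_ez_e$, so $\|\pi\|\le2\gamma\,\mathsf{LP}$. The theorem therefore follows from the next lemma.

**Lemma 3.2.** $\mathsf{LP}\le16KL\cdot\mathsf{Opt}$.

**Proof.** By duality there are $q\in Q$ and $y\ge0$ with
$$y(U)=\mathsf{LP},\qquad y(C)\le c(C)\ \text{ for every set }C,\qquad y_e\le q_e\mu_e/\gamma .$$
Put $v_e:=y_e/q_e$, or $v_e:=0$ if $q_e=0$. Call $S$ *good* if $v(S\cap C)\le4c(C)$ for every set $C$. Let $\xi(S,e):=v_e/4$ if $S$ is good, and $0$ otherwise. Subsets of good sets are good, and weak duality gives $\xi(S)\le f^*(S)$. So $\xi$ is a share function.

Let $R$ and $w$ be as in Theorem 2.2. For each $C$, the quantity $v(R\cap C)$ is a sum of independent terms in $[0,c(C)/\gamma]$ with mean at most $c(C)$. By the Chernoff bound, it exceeds $3c(C)$ with probability at most $\exp(-\gamma)=1/(4m)$.

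Thus $R+e$ is good with probability at least $3/4$, and $w_e\ge v_e/8$. Theorem 2.2 now gives $\mathsf{LP}=q\cdot v\le8\,q\cdot w\le16KL\cdot\mathsf{Opt}$. ∎

## 4 Multistage Robust Minimum Cut

**Theorem 4.1.** *For minimum cut, a plan of value $O(KL)\cdot\mathsf{Opt}$ can be found in polynomial time.*

The algorithms of [GNR10a, GNV13] compare every demand with one threshold. We need a separate threshold for each demand. An *$\alpha$-net algorithm* takes positive thresholds $(a_e)_{e\in U}$ and returns, in polynomial time, a plan and a set $S\subseteq U$ such that
$$c(F)\le\alpha f(S),\qquad c(F_e)\le\alpha a_e\ \text{ for all }e,\qquad2a(S)\le f(S).$$
A share function is *$\beta$-balanced* if $f(S)\le\beta\,\xi(S)$ for all $S$. The following reduction will also be used in Section 5.

**Lemma 4.2.** *Suppose a covering problem has an $\alpha$-net algorithm and a $\beta$-balanced share function, and $f(\{e\})$ is computable in polynomial time. Then a plan of value $O(\alpha\beta KL)\cdot\mathsf{Opt}$ can be found in polynomial time.*

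**Proof.** Call $(b,a)\ge0$ a *majorant* if $f(S)\le b+a(S)$ for all $S$. Let $V$ be the least value of $b+\|a\|$ over majorants.

*Bounding $V$.* This step is a correlation-gap argument in the style of [ADSY12]. Fix $q\in Q$, and take $R$ and $w$ from Theorem 2.2. For every $S$,
$$f(S)\le\beta\,\xi(S\cup R)\le\beta\,\xi(R)+\beta\sum_{e\in S}\xi(R+e,e).$$
Taking expectations shows that $(b,a):=(\beta\,\mathbb E\xi(R),\,\beta w)$ is a majorant. By Theorem 2.2, $b+q\cdot a\le2\beta(K+1)L\cdot\mathsf{Opt}$. The majorants form a polyhedron and $Q$ is a polytope, so the minimax theorem gives $V\le2\beta(K+1)L\cdot\mathsf{Opt}$.

*Finding thresholds.* For a guess $v>0$, run the ellipsoid method on
$$\mathcal K:=\{a:\ a_e\ge v/n\ \text{ for all }e,\quad\|a\|\le3v,\quad a(S)\ge f(S)-v\ \text{ for all }S\}.$$
We can separate the first two kinds of constraint. If the query point $a$ satisfies them, run the net algorithm on $a$. If $c(F)\le2\alpha v$, stop: the plan has value at most $5\alpha v$. Otherwise $f(S)>2v$, and every $a'\in\mathcal K$ satisfies
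$$a'(S)\ge f(S)-v>f(S)/2\ge a(S).$$
This is a separating hyperplane.

We have $\mathcal K\subseteq[0,3v]^U$. If $v\ge V$ and $(b^*,a^*)$ attains $V$, then $\mathcal K$ contains the cube $a^*+[v/n,2v/n]^U$. In that case the run stops with a plan after polynomially many steps.

Finally, put $v_0:=\max_ef(\{e\})$, so that $v_0\le V\le f(U)\le nv_0$. The case $v_0=0$ is trivial. Otherwise, doubling $v$ from $v_0$ succeeds with some $v\le2V$. ∎

For minimum cut, $f(S)$ is the least boundary cost $c(\partial Y)$ over vertex sets $Y\supseteq S$ that avoid the root. This function is monotone and submodular. It equals $f^*$ by integrality of the minimum cut LP.

Fix an order on $U$, and let $\xi(S,e)$ be the marginal cost of $e$ with respect to its predecessors in $S$. This is a 1-balanced share function. It remains to give a net algorithm.

> Starting from $S=\emptyset$, add a vertex $v$ as long as some $v$ has $f(S+v)>f(S)+2a_v$.
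>
> Let $N:=\{v:f(\{v\})>4a_v\}$, and let $F$ be a minimum cut separating $N$ from the root.
>
> The patch of each $v\notin N$ is a minimum cut separating $v$ from the root.

Clearly $2a(S)\le f(S)$ and $c(F_v)\le4a_v$. The next lemma completes the proof of Theorem 4.1.

**Lemma 4.3.** $f(N)\le4f(S)$.

**Proof.** Assume $N\neq\emptyset$. For $v\in N$, let $Y_v$ attain $f(S+v)$, and put $\sigma_v:=c(\partial Y_v)-f(S)\le2a_v$.

Scan $N$ by nondecreasing $a_v$, and select $Y_v$ if $v$ lies in no set selected earlier. Then scan the selected sets in reverse order, discarding a set whenever the others still cover $N$. Let $J$ index the remaining sets, and put $\sigma:=\sum_{v\in J}\sigma_v$. For $v\in J$, let $W_v$ be the part of $Y_v$ that lies in no other remaining set.

When $Y_v$ was kept, some $u\in N\cap Y_v$ lay in no other set then present. All sets selected before $Y_v$ were still present, and they cover every vertex scanned before $v$. So $a_u\ge a_v$ and $u\in W_v$. Hence
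$$c(\partial W_v)\ge f(\{u\})>4a_u\ge2\sigma_v.\tag{3}$$

Let $Z_t$ be the set of vertices lying in at least $t$ remaining sets. Let $E'$ be the set of edges joining two different sets $W_v$. Every edge crosses at least as many sets $Y_v$ as sets $Z_t$, and an edge of $E'$ crosses two more. Therefore
$$\sum_{t\ge1}c(\partial Z_t)+2c(E')\le|J|\,f(S)+\sigma .$$
For $t\le|J|$ we have $Z_t\supseteq S$, so $c(\partial Z_t)\ge f(S)$. Removing the terms with $t\ge3$ gives
$$c(\partial Z_1)+c(\partial Z_2)+2c(E')\le2f(S)+\sigma.\tag{4}$$
An edge leaving $W_v$ lies in $\partial Z_1$, in $\partial Z_2$, or in $E'$. So the left side of (4) is at least $\sum_{v\in J}c(\partial W_v)$, which is at least $2\sigma$ by (3). Thus $\sigma\le2f(S)$. Since $N\subseteq Z_1$, inequality (4) yields $f(N)\le4f(S)$. ∎

## 5 Multistage Robust Steiner Tree and Forest

**Theorem 5.1.** *For Steiner forest, and hence for Steiner tree, a plan of value $O(KL)\cdot\mathsf{Opt}$ can be found in polynomial time.*

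We use two published results.

- There is a polynomial-time algorithm that finds a Steiner forest of cost at most twice the value of the cut LP [AKR95]. In particular, $f\le2f^*$.
- There are nonnegative shares for the pairs, nonincreasing as the set $S$ of pairs grows, whose sum lies between $f(S)/2$ and $f(S)$ [KLSZ08].

Halving these shares gives a 4-balanced share function. By Lemma 4.2, we only need a net algorithm. Ours runs a version of the witness construction of [GNR10a] at many scales.

For a pair $e=\{s_e,t_e\}$, let $r_e$ be the least integer power of 19 that is at least $8a_e$. We maintain a graph $H$, consisting of the input graph $G$ and some zero-length *links*. There is one phase for each value $r$ among the $r_e$, in increasing order. Let $H_r$ be the graph at the start of phase $r$, and let $d_r$ be its metric. Each phase begins with an empty set $W_r$ of *witnesses*.

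> While some pair $e$ with $r_e=r$ has $d_H(s_e,t_e)>4r$:
>
> 1. Add $e$ to $S$.
> 2. Assign each of $s_e,t_e$ in turn to a witness in $W_r$ at $d_r$-distance less than $2r$. If there is none, add the endpoint to $W_r$ and assign it to itself.
> 3. Add to $H$ a link between the two assigned witnesses.

The two witnesses are at positive distance in $H$ before they are linked. So the links of one phase form a forest on $W_r$. After the link is added, $d_H(s_e,t_e)<4r$.

Let $F$ contain a 2-approximate Steiner forest for $S$. For each assignment made in phase $r$, also add the edges of $G$ on a shortest $H_r$-path from the endpoint to its witness. Then
$$c(F)\le2f(S)+4\sum_{e\in S}r_e .$$
By induction on the phases, $F$ connects the two ends of every link. So we may take as $F_e$ the edges of $G$ on a shortest $s_e$–$t_e$ path in the final $H$. This gives $c(F_e)\le4r_e\le608a_e$.

**Lemma 5.2.** $\sum_{e\in S}r_e\le4f(S)$.

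The lemma gives $c(F)\le18f(S)$ and $2a(S)\le f(S)$, which proves Theorem 5.1. Its proof tracks an optimal forest under contractions, in the spirit of [GK15].

**Proof.** Let $n_r$ be the number of pairs selected in phase $r$, and $n_{>r}$ the number selected later. Let $\Phi_r$ be the least length of a forest in $H_r$ connecting all these $n_r+n_{>r}$ pairs. Let $\Phi_r^+$ be the corresponding quantity for the next phase, or zero after the last phase. We will show that
$$\Phi_r-\Phi_r^+\ge\tfrac r2\,(n_r-9n_{>r}).\tag{5}$$
The scales are powers of 19, so $\sum_rr\,n_{>r}\le\frac1{18}\sum_rr\,n_r$. Summing (5) then gives $f(S)\ge\frac14\sum_rr\,n_r$, as required.

Let $\mathcal T$ attain $\Phi_r$, and let $\mathcal T'\subseteq\mathcal T$ be the union of the paths joining the later pairs. It has at most $n_{>r}$ components. Call a vertex of $\mathcal T'$ *special* if it is an endpoint of a later pair or has degree at least 3. The special vertices cut $\mathcal T'$ into at most $4n_{>r}$ paths.

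Each witness $w\in W_r$ is an endpoint of a selected pair at $d_r$-distance more than $4r$. Viewing edges as line segments, follow $\mathcal T$ from $w$ toward its mate for length $r/2$. These walks are disjoint, because witnesses are at least $2r$ apart. Call $w$ *near* if its walk meets $\mathcal T'$, and let $\hat w$ be the first meeting point. The points $\hat w$ are at least $r$ apart.

Let $g$ be the number of witnesses that are not near. Keep only $\mathcal T'$ and the paths from each near $w$ to $\hat w$. This saves length at least $gr/2$.

Now cut $\mathcal T'$ into *segments* at the special vertices and the points $\hat w$. All but at most $8n_{>r}$ segments join two points $\hat w$, and so have length at least $r$.

Identify two points $\hat w$ whenever their witnesses are connected by the new links. There are $|W_r|-g$ near witnesses, and the link forest has $|W_r|-n_r$ components. So the identification removes at least $n_r-g$ vertices. The resulting multigraph of segments therefore has a cycle space of dimension at least $n_r-g-n_{>r}$. We can delete that many segments without changing its connectivity.

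What remains, together with the new links, still connects all later pairs. Hence
$$\Phi_r-\Phi_r^+\ge\tfrac r2\,g+r\,(n_r-g-9n_{>r})^+,$$
which implies (5). ∎

Theorem 1.1 follows from Lemma 2.1 and Theorems 3.1, 4.1 and 5.1.

**Remark.** Calendars also handle positive information of the kind proposed in [GNV13]. Suppose that on some day a demand is announced to lie in $A_T$ and must be satisfied at once. If its date has not yet come, buy its patch immediately. The patch would have been bought later anyway, so the cost does not rise.

## 6 Deterministic Calendars

**Proof of Theorem 1.2(b).** A constraint of $Q$ with $\lambda_j\ge n$ is implied by $q\le\mathbf 1$, so such days can be omitted from (1). The number of days left is
$$T'\le1+\min\{T,\ p\,(1+\log_2\min\{n,\lambda_T\})\}.$$
Let $t(e)$ maximize $\pi_e^j$ over these days. Then $\pi_e\le T'\pi_e^{t(e)}$, so the patches cost at most $T'\|\pi\|$ on every sequence. ∎

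**Proof of Theorem 1.2(a).** Replacing $k_j(X)$ with $\min_{1\le i\le j}k_i(X)$ does not change the scenario sequences, and it makes the matroids nested. By Appendix A we may assume $p=1$. Compute a plan as above.

For $X\in\mathcal L$, let $b(X):=\min_{j\ge1}\lambda_jk_j(X)$, and let $j(X)$ attain the minimum. Then
$$Q=\{q\in[0,1]^U:\ q(X)\le b(X)\text{ for all }X\in\mathcal L\}$$
is a laminar polymatroid. Its rank $\varrho(W)$ is the least price of covering $W$ by sets $X\in\mathcal L$, at price $b(X)$, and singletons, at price 1. The greedy algorithm gives $\|\pi\|=\int_0^\infty\varrho(\{e:\pi_e\ge t\})\,dt$.

For each power of two $\theta$, take a cheapest cover of $W_\theta:=\{e:\theta\le\pi_e<2\theta\}$. Assign each $e\in W_\theta$ to a member of the cover that contains it. Give $e$ the date $j(X)$ if it is assigned to $X\in\mathcal L$. All other demands get date 0.

On any sequence, the demands of $W_\theta$ assigned to $X$ cost at most $2\theta\,b(X)$. So the total cost of patches is at most
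$$\sum_\theta2\theta\,\varrho(W_\theta)\le4\sum_\theta\int_{\theta/2}^{\theta}\varrho(\{e:\pi_e\ge t\})\,dt=4\|\pi\|.$$
When $\mathcal L=\{U\}$, the only dates are $0$ and $j(U)$, so the strategy is thrifty. ∎

## Appendix A: Preprocessing

**Nested matroids.** For each interval $[2^i,2^{i+1})$, keep only the last day $j\ge1$ whose inflation lies in it. The new instance has $p=1$, and each of its strategies is also a strategy for the original instance.

Conversely, simulate an original strategy as follows. On a kept day, show it the current live set on each day of that interval, and make all its purchases at once. Nestedness makes the simulated sequence valid, and prices at most double. So $\mathsf{Opt}$ grows by a factor of at most 2.

**The conventions of [GNV13].** There the revealed sets have size exactly $k_j$, and the live set is their intersection. Intersecting in one direction and padding in the other shows that the optimal values agree with ours.

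The Steiner tree problem there has no root. If $k_T\le1$ its optimum is zero. Otherwise, pick any vertex as the root. Adding it to every live set shows that the rooted instance with bounds $k_j-1$ has optimum at most that of the unrooted instance. Compute a plan for this rooted instance. Restoring the bounds $k_j$ at most doubles $\|\pi\|$, so Section 6 gives a thrifty $O(1)$-approximation for the unrooted problem too.

## Appendix B: Some Hard Instances

In these instances each demand has a private resource that must be bought to satisfy it. This is Steiner tree, or minimum cut, on a star.

### B.1 Deterministic Strategies

Take a set system with sets of size at most $b$, in which each element lies in at least one and at most $d$ sets. Color the sets with $\chi$ colors so that sets of the same color are disjoint. Choose $\ell$ with $2^\ell>\mu:=b(2\ell)^d$, and put $\Lambda:=8\mu\ell$ and $T:=2\ell\chi$.

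The days $j=1,\dots,T$ are the pairs $(\gamma,i)$ in lexicographic order, where $\gamma$ is a color and $1\le i\le2\ell$. Let $\lambda_j:=\Lambda^j$, so that $p=1$.

A *type* is a pair $(x,\sigma)$, where $x$ is an element and $\sigma$ assigns a number in $\{1,\dots,2\ell\}$ to each set containing $x$. Each type has $\Lambda^{T+2}$ demands, each of cost $\Lambda^{-T-1}$.

On day $j=(\gamma,i)$, each set $S$ of color $\gamma$ has a *block*. It consists of the demands of all types $(x,\sigma)$ with $x\in S$ and $\sigma(S)=i$. The matroid $M_j$ allows $\Lambda^{T+1-j}$ demands from each block and does not restrict the other demands. Buying the live demands of a block on its day therefore costs at most 1.

**Lemma B.1.** *A fractional set cover of size $\tau$ gives a strategy of cost at most $2\ell\tau$, which is deterministic if the cover is integral. Conversely, one play against a deterministic strategy of cost $C$ yields, in polynomial time, a set cover of size at most $8C/\ell$.*

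**Proof.** For the first claim, each element $x$ picks a set $S\ni x$, with probability at most the fractional weight of $S$. Each demand of a type of $x$ is bought, if live, on the day it lies in a block of $S$. Each of the $2\ell$ blocks of $S$ then costs at most the weight of $S$ in expectation.

For the converse, we describe an adversary that builds a cover $\mathcal C$. It reveals only unbought demands of *surviving* types. A type *dies* on a day when the strategy buys more than half of its revealed demands. Once $\mathcal C$ covers $x$, all types of $x$ are discarded.

At the start of day $j\ge0$, every surviving type will have at least $2\ell\Lambda^{T+1-j}$ unbought live demands. This is maintained by two rules.

- A type outside the day's blocks is revealed in full. If it dies, the strategy has paid at least $\ell$, and we add to $\mathcal C$ a set containing its element. Otherwise at least half of its demands remain.
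- In each block the adversary selects $t\le\mu$ types, reveals $\lfloor\Lambda^{T+1-j}/t\rfloor$ demands of each, and discards the block's other types. Killing a selected type costs at least $1/(4t)$. A survivor retains at least $\Lambda^{T+1-j}/(4\mu)=2\ell\Lambda^{T-j}$ demands.

The selections maintain the following invariant.

> When color $\gamma$ begins, for every uncovered $x$, every assignment of numbers to the sets of colors $\ge\gamma$ containing $x$ is extended by a surviving type of $x$.

It holds for the first color, since an uncovered element has lost no type. Fix a set $S$ of color $\gamma$. A *target* is an uncovered $x\in S$ together with an assignment to its sets of later colors. There are at most $\mu$ targets.

For each target and each $i$, the invariant supplies a surviving type that extends the target and has $\sigma(S)=i$. During color $\gamma$ this type lies in a block only on day $(\gamma,i)$. On the other days it can be lost only if $x$ becomes covered.

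On day $(\gamma,i)$, select these types for all open targets. A target closes when its selected type survives the day, or when its element becomes covered. If at least half of the selected types die, the strategy pays at least $1/8$ in this block. Otherwise the number of open targets at least halves.

Suppose a target is still open after the $2\ell$ days. Since $2^\ell>\mu$, the strategy has paid at least $\ell/8$ in the blocks of $S$, and we add $S$ to $\mathcal C$. In either case the invariant is restored for the elements of $S$. An uncovered element in no set of color $\gamma$ loses no types during this color.

After day $T$, an uncovered element would have a surviving type, and hence an unbought demand in $A_T$. So $\mathcal C$ is a cover. Each of its sets is charged to a separate payment of at least $\ell/8$. ∎

**Proof of Theorem 1.3(a).** Take $2d$ sets, and for every $d$ of them one element lying in exactly those. Give each set its own color. There is a fractional cover of size 2, while every cover has size at least $d+1$.

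Since $b\le4^d$, we can take $\ell=O(d\log d)$ and $T=O(d^2\log d)$. Lemma B.1 gives $\mathsf{Opt}_{\det}/\mathsf{Opt}\ge d/32=\Omega(\sqrt{T/\log T})$. ∎

Each day here has one block, so this instance lies in the subset $k$-robust model of [GNV13].

**Proof of Theorem 1.3(b).** For every large constant $B$, minimum dominating set in graphs of degree at most $B$ is NP-hard to approximate within $\ln B-O(\ln\ln B)$ [CC08]. For the closed neighborhoods of such a graph we have $b,d\le B+1$ and $\chi\le B^2+1$. Thus $T=O(B^3\log B)$, and our instance has polynomial size.

By Lemma B.1, a polynomial-time deterministic strategy of cost $\alpha\cdot\mathsf{Opt}_{\det}$ gives a $16\alpha$-approximation for dominating set. So $\alpha=\Omega(\log B)=\Omega(\log T)$ unless P = NP. ∎

### B.2 Dependence on the Width

**Proof of Theorem 1.3(c).** Fix a small $\eta>0$. Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm distinguishes $n$-vertex graphs with independence number at most $n^\eta$ from those with chromatic number at most $n^\eta$ [FK98].

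Make each vertex a demand of unit cost. Partition the edges into $n$ matchings. Each matching defines a partition matroid that allows one end of each of its edges. Use these matroids on $T=p=n$ days, all with inflation $\lambda=\lceil\sqrt n\rceil$. The possible final sets are exactly the stable sets of the graph.

Consider a strategy with ratio $O(n^{1/2-2\eta})$. In the first case $\mathsf{Opt}\le\lambda n^\eta$, so it buys $O(n^{1-\eta})$ vertices on day 0 in expectation.

In the second case $\mathsf{Opt}\le n$. If the strategy bought at most $n/2$ vertices on day 0 in expectation, some color class would cost it at least $\lambda n^{1-\eta}/2$. For large $n$ this exceeds its guarantee. Sampling the day-0 purchase therefore distinguishes the two cases. Take $\eta=\varepsilon/2$. ∎
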